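# Recovery from Congestion by Information-Based Routing in Acyclic Networks with Capacity Drop

Claude

*Autonomous unpublished manuscript*

**Abstract.** A congested road discharges less than its capacity, so a network that can carry its demand may still be unable to clear a jam. We ask how much demand route information alone can bring back to free flow. The setting is an acyclic network with one origin-destination pair, unlimited link storage, positive discharge rates, and logit routing that evolves at the timescale of the densities. First, all credible signals, including true travel times and any bounded distortion of them, have the same threshold: the min-cut of the *discharge rates*. Below it, densities are bounded. Above it, some jams grow forever. Second, on every such network, a designed signal with a first-order filter globally stabilizes any prescribed free-flow equilibrium whenever the demand is below the min-cut of the *capacities* minus the largest drop of a single link. We determine the exact threshold for recovery without building queues upstream of the jam. Third, if the origin has a narrow exit with a gradual drop, a memoryless signal can use that exit as a ramp meter, which can remove the remaining loss. Exact thresholds over all signals follow for parallel networks and for a class of networks with identical links.

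## I. Introduction

Navigation platforms allow a traffic operator to redistribute vehicles without tolls or traffic lights. What can be achieved in this way depends on what happens when roads break down. After a breakdown, a road discharges fewer vehicles than it carried just before [2]. Because of this capacity drop, a jam can sustain itself at a demand that the network handles easily in free flow.

The coupling of densities and route choice has mostly been analyzed for increasing outflow functions. Convergence to a neighborhood of the Wardrop equilibrium is proved in [3], [4] for slowly changing route preferences, while [5] shows that replicator routing can oscillate. Garjani, Cherukuri, Jayawardhana, and Monshizadeh [1] treat the announced information as a design variable, with logit routing and densities evolving at one timescale. For parallel paths, they give conditions on the signal that ensure a stable free-flow equilibrium, and they trade efficiency against credibility numerically. General topologies and the congested regime are left open there.

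Two lines of work address congestion with stronger actuators. In monotone flow networks, distributed routing combined with outflow control sustains every demand below the min-cut capacity [6]. A capacity drop destroys the monotonicity on which that result rests. Global stabilization with a capacity drop is achieved in [7], [8] by restricting the external inflows, which is also the principle of perimeter gating [9]. An information provider can do neither of these things. Every vehicle enters the network and must be sent somewhere.

*Contribution:* We extend the model of [1] to acyclic networks and to congested links, assuming unlimited storage and positive discharge rates.

1. Every *credible* signal keeps the densities bounded below the min-cut of the discharge rates, and none does so from all initial states above it (Theorem 1). Credibility requires only that an extremely slow option be reported as much worse than a reasonably fast one.
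2. A designed signal with memory globally stabilizes any free-flow equilibrium when the links admit a *clearing order*. Beyond the resulting threshold, some jams cannot be cleared without building a proportional queue upstream (Theorem 2). On every network, this threshold is within one link's drop of the min-cut capacity (Corollary 1).
3. When the origin has a narrow exit with a gradual drop, a memoryless signal can build such a queue on purpose and then dissolve it (Theorem 3). On parallel networks with gradual drops, affine signals of the form used in [1] already attain the best possible threshold (Proposition 1).

Thus credible information loses the capacity drop of an entire cut, whereas designed information loses at most that of one link. The designs use knowledge of the demand, the outflow functions, and the logit parameter.

Section II describes the model. Section III contains the results and their proofs. Section IV evaluates the thresholds on two networks, and Section V concludes.

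*Notation:* Vector inequalities hold entrywise, $z^+:=\max\{z,0\}$, and $\|\cdot\|$ is the Euclidean norm. The *slopes* of a scalar function are its difference quotients. Differential inequalities hold almost everywhere.

## II. Problem Statement

### A. Traffic density-flow model

Consider an acyclic multigraph with node set $\mathcal V$ and a set $\mathcal E$ of $n$ links. Every node and link lies on a path from the origin $o$ to the destination $d$. Link $e$ goes from $\operatorname{tl}(e)$ to $\operatorname{hd}(e)$. The links entering node $v$ form the set $\mathcal E_v^-$, and its *exits* form the set $\mathcal E_v^+$. A link is *upstream* of another if it precedes it on some path.

The density $x_e\ge0$ of an exit $e$ of $v$ obeys

$$\dot x_e=Q_v r_e-f_e(x_e),\tag{1}$$

where $r_e$ is the share of the traffic at $v$ that takes $e$. The node inflows are $Q_o=\lambda>0$ and $Q_v=\sum_{a\in\mathcal E_v^-}f_a(x_a)$ for $v\ne o$.

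**Assumption 1.** Each $f_e$ is Lipschitz continuous, with $f_e(0)=0$, and has a critical density $\bar x_e>0$. On every interval $[0,\hat x]$ with $\hat x<\bar x_e$, its slopes have a positive lower bound. On $[\bar x_e,\infty)$, it is nonincreasing and has a positive limit $\underline f_e$.

We call $\bar f_e:=f_e(\bar x_e)$ the *capacity*, $\underline f_e$ the *discharge rate*, and $\Delta_e:=\bar f_e-\underline f_e\ge 0$ the *drop*. The vector $\bar f^{\,e}$ is $\bar f$ with its $e$th entry replaced by $\underline f_e$. A typical example is

$$f_e(z)=\min\Big\{\frac{\bar f_e}{\bar x_e}z,\ \max\{\underline f_e,\ \bar f_e-w(z-\bar x_e)\}\Big\},\qquad w>0.\tag{2}$$

Outflow functions that vanish at a finite jam density are excluded.

A *flow* is a vector $y$ with positive entries that sends $\lambda$ units from $o$ to $d$ and is conserved at the other nodes. Its routing ratios are

$$R_e(y):=y_e\Big/\sum_{a\in\mathcal E^+_{\operatorname{tl}(e)}}y_a .$$

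A *cut* is the set of links leaving a node set that contains $o$ but not $d$. For a positive vector $c$, let $\operatorname{mc}(c)$ be the least total $c$-weight of a cut. By the max-flow min-cut theorem [12], a flow $y<c$ exists if and only if $\lambda<\operatorname{mc}(c)$.

A flow $y^*<\bar f$ is called *feasible*. Its *free-flow equilibrium* $(x^*,r^*)$ is defined by $x^*<\bar x$, $f(x^*)=y^*$, and $r^*=R(y^*)$.

We write $N_{\mathcal B}:=\sum_{e\in\mathcal B}x_e$ and $N:=N_{\mathcal E}$. The constant $\Lambda:=\lambda+\sum_e\bar f_e$ bounds every $Q_v$ and every $|\dot x_e|$.

### B. Information-based traffic dynamics

At each node $v\neq d$, drivers are shown a number $u_e$ for each exit. The shares $(r_e)_{e\in\mathcal E_v^+}$ form a probability vector and follow the logit dynamics

$$\dot r_e=-r_e+\sigma_e,\qquad \sigma_e:=\frac{\exp(-\eta u_e)}{\sum_{a\in\mathcal E_v^+}\exp(-\eta u_a)},\tag{3}$$

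with responsiveness $\eta>0$. For parallel links, (1) and (3) are the equations of [1].

A *signal* is any rule that generates a measurable $u(t)$. It may use time, the whole state, and memory. It is *density-dependent* if $u=u(x)$ is a Lipschitz function. Any positive shares $\sigma$ are produced by $u_e=-\eta^{-1}\log\sigma_e\ge0$, so we may specify a signal through $\sigma$.

Let the travel time $\tau_e(x_e)\ge0$ be bounded on bounded sets and tend to infinity with $x_e$. Both $x_e/f_e(x_e)$ and the BPR function qualify. Let $\Theta_e(x)$ be the least value of $\sum_a\tau_a(x_a)$ over the paths that start with $e$ and end at $d$.

**Definition 1.** A signal is *credible* if for every $M>0$ there is an $M'$ such that, along all solutions and for any two exits $a,e$ of one node,

$$\Theta_a(x)\le M\ \text{ and }\ \Theta_e(x)\ge M'\quad\Longrightarrow\quad u_e-u_a\ge M .$$

The truthful signal $u_e=\Theta_e$ is credible. So is every signal with $\Theta_e/k-k\le u_e\le k\Theta_e+k$ for some $k\geq1$. The mismatch penalty of [1] measures credibility within the free-flow region. Definition 1 instead restricts only what is said about very large jams.

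**Problem 1.** Determine the demands $\lambda$ for which some signal makes every solution of (1), (3) converge to a free-flow equilibrium. Determine what is lost when the signal must be credible.

The supremum of these demands, over all signals, is called the *recovery capacity* $\lambda_{\rm rec}$.

## III. Throughput and Stability Analysis

### A. Limits of credible information

Let $A(t):=\int_0^tQ_d\,ds$ be the cumulative arrivals at the destination, so that

$$N(t)=N(0)+\lambda t-A(t).\tag{4}$$

The following lemma says that, under credible information, the throughput just after any instant cannot be appreciably larger than the throughput just before it. Let $\mathcal S$ be the finite set of numbers $\iota\lambda+\sum_{e\in\mathcal H}\underline f_e$ with $\iota\in\{0,1\}$ and $\mathcal H\subseteq\mathcal E$.

**Lemma 1.** Let Assumption 1 hold, and fix a credible signal and $\delta>0$. There are constants $\bar T,\bar M$ such that, for every solution and every $t\ge\bar T$, some $T\in(0,\bar T]$ and $S\in\mathcal S$ satisfy

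$$A(t)-A(t-T)>(S-\delta)T,\qquad A(t+T)-A(t)<(S+\delta)T.\tag{5}$$

If $\max_ex_e(t)\ge\bar M$, then in addition $S\ge\min\{\operatorname{mc}(\underline f),\ \lambda+\min_e\underline f_e\}$.

*Proof.* Set $M_0=1$. Given $M_k$, choose $T_k$ with $\delta T_k>nM_k+2n\Lambda+1$. Then choose $M_{k+1}>M_k+2\Lambda T_k$ so large that the following hold.

- (a) For all $e$ and all $z\ge M_{k+1}-\Lambda T_k$, we have $0\le f_e(z)-\underline f_e\le 1/(nT_k)$.
- (b) Suppose that every path to $d$ starting with $e$ contains a density of at least $M_{k+1}-\Lambda T_k$, while some path from $\operatorname{tl}(e)$ to $d$ has all densities at most $M_k+\Lambda T_k$. Then $\sigma_e\le1/(2T_k)$.

Property (b) can be met by Definition 1, since $\sigma_e\le\exp(-\eta(u_e-u_a))$ for exits $a,e$ of one node. Put $\bar T=\max_{k\le n}T_k$ and $\bar M=M_{n+1}$.

At time $t$, one of the $n+1$ intervals $(M_k,M_{k+1})$, $0\le k\le n$, contains no density. Fix such a $k$ and let $T=T_k$. Call a link *light* if $x_e(t)\le M_k$, and *heavy* otherwise.

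Let $\mathcal K$ consist of $d$ and all nodes with a path of light links to $d$. Among the links whose head is in $\mathcal K$, let $\mathcal F$ be the light ones and $\mathcal H$ the heavy ones. The tails of the links in $\mathcal F$ also lie in $\mathcal K$. Set $\iota=1$ if $o\in\mathcal K$ and $\iota=0$ otherwise, and define

$$S=\iota\lambda+\sum_{e\in\mathcal H}\underline f_e.$$

Summing (1) over $\mathcal F$ gives

$$\dot N_{\mathcal F}=\iota\lambda+\sum_{e\in\mathcal H}f_e(x_e)-Q_d-Z,\tag{6}$$

where $Z\ge0$ is the total inflow of the links that have their tail in $\mathcal K$ and are not in $\mathcal F$.

Every path to $d$ that starts with such a link $e$ contains a heavy link. Since densities change at rate at most $\Lambda$, (b) applies to $e$ throughout $[t-T,t+T]$. By (3), on this interval,

$$r_e(s)\le \exp(-(s-t+T))+\frac1{2T}.$$

Hence the integral of $Z$ over the interval is at most $2n\Lambda$. Integrating (6) and using (a) and $N_{\mathcal F}(t)\le nM_k$, we obtain

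$$A(t)-A(t-T)\ge ST-2n\Lambda-nM_k,\qquad A(t+T)-A(t)\le ST+1+nM_k .$$

This proves (5).

Now suppose that some density is at least $\bar M$, so that a heavy link exists. If $o\notin\mathcal K$, the links entering $\mathcal K$ from outside form a cut of heavy links, and $S\ge\operatorname{mc}(\underline f)$. If $o\in\mathcal K$, follow a path from a heavy link to $d$. Its last heavy link belongs to $\mathcal H$, so $S\ge\lambda+\min_e\underline f_e$. ∎

**Theorem 1.** Let Assumption 1 hold, and let the signal be credible.

1. If $\lambda<\operatorname{mc}(\underline f)$, every solution is bounded.
2. If $\operatorname{mc}(\underline f)<\rho<\lambda$, there is a nonempty open set of initial states from which
$$\liminf_{t\to\infty}N(t)/t\ge\lambda-\rho.$$

*Proof.* 1) Apply Lemma 1 with $\delta=\min\{\operatorname{mc}(\underline f)-\lambda,\ \min_e\underline f_e\}$. If $t\ge\bar T$ and $N(t)\ge n\bar M$, then $S-\delta\ge\lambda$. By (4) and (5), $N(t-T)>N(t)$. Thus $N$ cannot reach a new maximum at such a time, and it never exceeds $\max\{n\bar M,\ N(0)+\lambda\bar T\}$.

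2) Decreasing $\rho$ slightly if needed, assume that $\rho\notin\mathcal S$. Apply Lemma 1 with $\delta$ equal to the distance from $\rho$ to $\mathcal S$, and put $G(t):=A(t)-\rho t$. According to whether $S>\rho$ or $S<\rho$, (5) shows that for every $s\ge\bar T$ there is $T\in(0,\bar T]$ with

$$G(s-T)<G(s)\qquad\text{or}\qquad G(s+T)<G(s).\tag{7}$$

Fix $\rho_0\in(\operatorname{mc}(\underline f),\rho)$, and choose $t_1$ with $n-(\rho-\rho_0)t_1<-\rho\bar T$. Take a minimum cut for $\underline f$. Start with densities below $1$ on all links whose tail is on the destination side of the cut. On the cut itself, take the densities so large that its total outflow is at most $\rho_0$ during $[0,t_1]$. These requirements hold on a nonempty open set of states.

Conservation of mass gives $A(t_1)\le n+\rho_0t_1$, and hence $G(t_1)<-\rho\bar T$. On the other hand, $G\ge-\rho\bar T$ on $[0,\bar T]$.

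For $t\ge t_1$, let $s$ minimize $G$ over $[0,t]$. Then $s>\bar T$, and the first alternative in (7) is impossible. The second forces $s+T>t$. Therefore

$$G(t)\le G(s)+\Lambda\bar T\le\Lambda\bar T,$$

and (4) yields $N(t)\ge(\lambda-\rho)t-\Lambda\bar T$. ∎

**Remark 1.** Part 1 asserts boundedness, not convergence. For the instantaneous dynamic equilibria of [10], which have neither inertia nor a capacity drop, boundedness below the min-cut is announced in [11, Sec. 10.42], also by an argument at a record queue. The mechanism of part 2 is that cumulative arrivals are almost concave in time, so lost throughput is never regained.

### B. Recovery by designed information

We first record two elementary facts, both under Assumption 1.

**Lemma 2.** Let $\dot z=q(t)-f_e(z)$, where $q\ge0$ and $\limsup q<f_e(\hat x)$ for some $\hat x<\bar x_e$. Then one of the following holds.

- (a) $z>\bar x_e$ for all large $t$, and $\limsup q\ge\underline f_e$.
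- (b) $z<\hat x$ for all large $t$, and all limit points of $f_e(z)$ lie between $\liminf q$ and $\limsup q$.

*Proof.* For large $t$, $\dot z$ is negative and bounded away from zero whenever $z\in[\hat x,\bar x_e]$. Hence $z$ eventually stays on one side of this interval. Above it, $f_e\ge\underline f_e$, so $\limsup q<\underline f_e$ would drive $z$ to $-\infty$. Below it, $f_e$ is strictly increasing, and the claim follows by comparison with constant inflows. ∎

**Lemma 3.** Let $y^*$ be feasible. If $\sigma(t)\to r^*$ and $x(t)\le\bar x$ for all large $t$, then $(x,r)\to(x^*,r^*)$. Moreover, a solution stays arbitrarily close to $(x^*,r^*)$ if it starts close enough and $\sup_t\|\sigma(t)-r^*\|$ is small enough.

*Proof.* Both claims hold for $r$ by (3). Treat the links from upstream to downstream. Convergence of the inflow to $y_e^*$ gives $x_e\to x_e^*$ by Lemma 2. For the second claim, any small interval around $x_e^*$ is invariant while the inflow is close enough to $y^*_e$. ∎

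**Definition 2.** A *clearing order* for $\lambda$ is a numbering $1,\dots,n$ of the links, with each link after all links upstream of it, such that for each $k$ some flow $y^k$ satisfies

$$y^k_k<\underline f_k,\qquad y^k_j<\bar f_j\quad\text{for all } j<k.\tag{8}$$

Let $\lambda_{\rm cl}$ be the supremum of the demands that have a clearing order.

The flow $y^k$ drains link $k$ and protects the earlier links. It may overload the later ones. By scaling, every $\lambda<\lambda_{\rm cl}$ has a clearing order.

Given thresholds $\hat x_e<\bar x_e$, we use the congestion indicators

$$\chi_e:=\min\Big\{1,\frac{(x_e-\hat x_e)^+}{\bar x_e-\hat x_e}\Big\}.\tag{9}$$

Fix a clearing order and a feasible target $y^{n+1}:=y^*$. Choose $\hat x_j$ such that

$$f_j(\hat x_j)>b_j:=\max_{k\ge j}y^k_j.$$

With $\chi_{n+1}:=1$, the weights $p_k:=\chi_k\prod_{j<k}(1-\chi_j)$ sum to one. The proposed signal is

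$$\dot Y=\varepsilon\Big(\sum_{k=1}^{n+1}p_k\,y^k-Y\Big),\qquad\sigma=R(Y),\tag{10}$$

where the filter state $Y$ ranges over the convex hull of $y^1,\dots,y^{n+1}$. The corresponding $u$ is bounded.

**Theorem 2.** Let Assumption 1 hold.

1. If $\lambda<\lambda_{\rm cl}$, then for every feasible $y^*$ and all sufficiently small $\varepsilon>0$, the point $(x^*,r^*,y^*)$ is globally asymptotically stable for (1), (3), (10).
2. If $\lambda>\lambda_{\rm cl}$, there are constants $M,\theta>0$ and a nonempty set $\mathcal B$ of links, no two on a common path, with the following property. Let $\mathcal U$ be the set of links upstream of some link of $\mathcal B$. Under any signal, a solution with $N_{\mathcal B}(0)\ge M$ and $\sup_tN_{\mathcal U}(t)\le\theta N_{\mathcal B}(0)$ satisfies $N_{\mathcal B}(t)\to\infty$.

*Proof.* 1) Here $O(\varepsilon)$ has constants independent of the solution. By (10), $\dot Y=O(\varepsilon)$. Since $R$ is Lipschitz on the range of $Y$, (3) gives $\limsup\|r-R(Y)\|=O(\varepsilon)$. We show by induction on $k$ that

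$$x_k<\hat x_k\ \text{ for all large } t,\qquad\limsup|f_k(x_k)-Y_k|=O(\varepsilon).\tag{11}$$

Assume (11) for all $j<k$. Then eventually $p_j=0$ for all $j<k$, so $\limsup Y_k\le b_k$. All links entering $\operatorname{tl}(k)$ come earlier, and $Y$ is a flow. The inflow $q_k$ of link $k$ therefore satisfies $\limsup|q_k-Y_k|=O(\varepsilon)$. For small $\varepsilon$, Lemma 2 applies with $\hat x=\hat x_k$.

In case (a) of that lemma, eventually $p_k=1$, and so $Y_k\to y_k^k$. For small $\varepsilon$, this gives $\limsup q_k<\underline f_k$, a contradiction. Thus $x_k<\hat x_k$ eventually.

For large $t$, let $\xi\in[0,\hat x_k]$ solve $f_k(\xi)=Y_k$. If $\mu>0$ is a lower bound for the slopes of $f_k$ on $[0,\hat x_k]$, then

$$\frac{d}{dt}|x_k-\xi|\le-\mu|x_k-\xi|+|q_k-Y_k|+|\dot Y_k|/\mu .$$

This completes the proof of (11).

Consequently, $p_{n+1}=1$ eventually, $Y\to y^*$, and Lemma 3 gives convergence. Near the equilibrium, $p_{n+1}=1$ because $x^*<\hat x$. There $\|Y-y^*\|$ is nonincreasing, and Lemma 3 gives stability.

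2) Fix $\lambda'\in(\lambda_{\rm cl},\lambda)$. Call a link of a set $\mathcal A$ *terminal* if it is upstream of no other link of $\mathcal A$. Starting from $\mathcal A=\mathcal E$, repeatedly delete a terminal link $e$ for which some flow of value $\lambda'$ satisfies $y_a<\bar f^{\,e}_a$ for all $a\in\mathcal A$.

If all links were deleted, the reverse order would be a clearing order for $\lambda'$. The process therefore stops at a nonempty set $\mathcal A$, which contains all links upstream of its members. Let $\mathcal B$ be its set of terminal links. Then $\mathcal U=\mathcal A\setminus\mathcal B$.

Fix $e\in\mathcal B$. No nonnegative flow of value $\lambda'$ is strictly below $\bar f^{\,e}$ on $\mathcal A$, since such a flow could be perturbed to a positive one. By the minimax theorem, there is a nonzero $\ell\ge0$, supported on $\mathcal A$, with $\ell^\top y\ge\ell^\top\bar f^{\,e}$ for all nonnegative flows $y$ of value $\lambda'$.

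Let $D(v)$ be the distance from $v$ to $d$ under the link lengths $\ell$. Sending $\lambda'$ along a shortest path shows that

$$\lambda'D(o)\ge\ell^\top\bar f^{\,e},\qquad D(o)>0.$$

Keeping $D$ fixed, replace each $\ell_a$ by $(D(\operatorname{tl}(a))-D(\operatorname{hd}(a)))^+\le\ell_a$. Both inequalities remain true. Define

$$L^e(x):=\sum_aD(\operatorname{tl}(a))\,x_a,\qquad\delta_e:=(\lambda-\lambda')D(o)>0.$$

By (1),

$$\dot L^e\ \ge\ \lambda D(o)-\ell^\top f(x)\ \ge\ \delta_e-\ell_e\Delta_e+\sum_{a\in\mathcal B}\ell_a\big(\bar f_a-f_a(x_a)\big).\tag{12}$$

The function $D$ vanishes at the heads of the links in $\mathcal B$ and at both ends of the links outside $\mathcal A$. Hence, for some constant $K$,

$$0\le L^e(x)-\sum_{a\in\mathcal B}\ell_ax_a\le KN_{\mathcal U}.\tag{13}$$

If $\ell_e\Delta_e=0$ for some $e\in\mathcal B$, then $L^e\to\infty$ by (12), and the claim follows from (13).

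Otherwise, rescale the pair $(\ell,D)$ belonging to each $e$ so that $\ell_e\Delta_e=1$. Put $\delta=\min\{1,\min_e\delta_e\}$ and $V=\max_{e\in\mathcal B}L^e$. By (13), $x_a\le\Delta_aV$ for all $a\in\mathcal B$.

Choose $M_0$ such that $\bar f_a-f_a(z)\ge(1-\delta/2)\Delta_a$ for all $z\ge M_0$ and $a\in\mathcal B$. Whether or not $x_a\ge M_0$, we then have

$$\bar f_a-f_a(x_a)\ge(1-\delta/2)\,\frac{x_a-M_0}{V}.$$

Insert this in (12) for an index attaining the maximum in $V$, and use (13). For some constant $K'$,

$$\dot V\ge\frac\delta2-\frac{K'(M_0+N_{\mathcal U})}{V}.$$

Now $V(0)\ge N_{\mathcal B}(0)/\sum_{a\in\mathcal B}\Delta_a$. For $M$ large and $\theta$ small, it follows that $\dot V\ge\delta/4$ whenever $V\ge V(0)/2$. Thus $V\to\infty$, and (13) gives $N_{\mathcal B}\to\infty$. ∎

**Remark 2.** The deletion process decides whether a clearing order exists by solving at most $n(n+1)/2$ linear programs. Indeed, if such an order exists, the last link of $\mathcal A$ in that order can always be deleted.

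Define

$$\Delta^*:=\max_{v\ne d}\ \min_{e\in\mathcal E_v^+}\Delta_e,\qquad J:=\sum_{e\in\mathcal E_o^+}\bar f_e-\min_{e\in\mathcal E_o^+}\Delta_e .$$

**Corollary 1.** Under Assumption 1,

$$\operatorname{mc}(\bar f)-\Delta^*\ \le\ \lambda_{\rm cl}\ \le\ \lambda_{\rm rec}\ \le\ \min\{\operatorname{mc}(\bar f),\,J\}.\tag{14}$$

In particular, every parallel network has $\lambda_{\rm rec}=\sum_e\bar f_e-\min_e\Delta_e$.

*Proof.* Let $\lambda<\operatorname{mc}(\bar f)-\Delta^*$. Order the nodes topologically and list their exits node by node, placing an exit of least drop last at each node.

For such a last exit $e$, we have $\operatorname{mc}(\bar f^{\,e})\ge\operatorname{mc}(\bar f)-\Delta_e>\lambda$, which gives (8). For any other exit $e$, start from the routing ratios of a feasible flow and move almost all of the share of $e$ to the last exit of the same node. The flows on earlier links are unchanged, so (8) holds again. This proves the first inequality. The second follows from Theorem 2, since $y^n$ is feasible.

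If $\lambda>\operatorname{mc}(\bar f)$, the mass on the links whose tail is on the origin side of a minimum cut grows linearly. If $\lambda>J$, consider the mass on the exits of $o$. When it is large, one exit has outflow close to its discharge rate, so the total outflow is at most $(J+\lambda)/2<\lambda$. This mass then grows without bound under every signal.

For parallel networks, the two ends of (14) coincide. ∎

### C. Recovery by density-dependent information

By Theorem 2, a signal can exceed $\lambda_{\rm cl}$ only by moving the queue upstream. We now show that this can be done, without memory, when the origin has a suitable exit.

**Definition 3.** Link $e$ has a *gradual drop* if all slopes of $f_e$ are at least $-w$ for some $w\in[0,1)$. An exit $g$ of the origin is a *gate* if it has a gradual drop and every link $e$ downstream of $g$ satisfies

$$\bar f_e\ge\bar f_g,\qquad\underline f_e\ge\underline f_g .$$

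Both inequalities must be strict if $e$ lies on every path from $\operatorname{hd}(g)$ to $d$.

The bound $1$ on $w$ is the drivers' update rate in (3). For an exit $e$ of the origin with a gradual drop, differentiating $\dot x_e=\lambda r_e-f_e(x_e)$ gives

$$\frac{d}{dt}\frac{\dot x_e^2}{2}\le-(1-w)\dot x_e^2+\big(\lambda\sigma_e-f_e(x_e)\big)\dot x_e.\tag{15}$$

**Theorem 3.** Let Assumption 1 hold, let $g$ be a gate, and let $\bar f_g<\lambda<\operatorname{mc}(\bar f^{\,g})$. For every feasible $y^*$, there is a bounded density-dependent signal that makes $(x^*,r^*)$ globally asymptotically stable.

The signal sends almost all traffic into the gate while any other link is congested. The difficulty is to empty the gate afterwards, because its outflow rises to $\bar f_g$ as its queue dissolves and could congest the network again.

*Proof.* *Step 1: reference flows.* Call a flow *admissible* if $y_e<\bar f_e$ for all $e\ne g$. Since $\lambda<\operatorname{mc}(\bar f^{\,g})$, some admissible flow has $y_g<\underline f_g$.

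Some admissible flow also has $y_g>\bar f_g$. To see this, take $s<\lambda$ slightly above $\bar f_g$, delete $g$, and place supplies $s$ at $h:=\operatorname{hd}(g)$ and $\lambda-s$ at $o$. Consider the capacity leaving a node set that does not contain $d$.

- If the set contains both $o$ and $h$, this capacity exceeds $\lambda$.
- If it contains $o$ but not $h$, it exceeds $\lambda-\bar f_g>\lambda-s$.
- If it contains $h$ but not $o$, the leaving links include either two links downstream of $g$ or one that lies on every path from $h$ to $d$. The capacity exceeds $\bar f_g$, and hence exceeds $s$ for $s$ close to $\bar f_g$.

By the max-flow min-cut theorem, the supplies can be routed strictly below capacity. Mixing in a small multiple of $y^*$ makes the flow positive.

Interpolating between $y^*$ and these two flows gives a piecewise affine family of admissible flows $y(s)$, for $\min\{y_g^*,\underline f_g\}\le s\le\bar f_g$, with $y_g(s)=s$ and $y(y_g^*)=y^*$. Define

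$$\phi(x_g):=f_g(\max\{x_g,x_g^*\}),\qquad Y:=y(\phi(x_g)),\qquad y^-:=y(\underline f_g).$$

For $e\ne g$, choose $\hat x_e<\bar x_e$ with $f_e(\hat x_e)>\max_sy_e(s)$.

Let $\pi_e$ be the fraction of the gate's outflow that passes through $e\neq g$ under the ratios $R(y^-)$. It is zero unless $e$ is downstream of $g$, and it is less than one unless $e$ lies on every path from $h$ to $d$. By Definition 3, there is $\kappa\in(0,\lambda-\bar f_g)$ with

$$\pi_e\underline f_g+\kappa<\underline f_e\qquad\text{for all }e\ne g.\tag{16}$$

*Step 2: the signal.* Let $\alpha:=\max_{e\ne g}\chi_e$, with $\chi_e$ from (9), and let $\psi:=\min\{1,(x_g-x_g^*)^+\}$. For a small $\delta>0$, put

$$\nu:=(1-\alpha)(\phi-\delta\psi)+\alpha(\lambda-\kappa).$$

Set

$$\sigma_g=\frac\nu\lambda,\qquad \sigma_e=\frac{(1-\sigma_g)Y_e}{\lambda-\phi}\ \ (e\in\mathcal E_o^+\setminus\{g\}),\qquad\sigma_e=R_e(Y)\ \ (e\notin\mathcal E_o^+).$$

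These shares are Lipschitz in $x$ and bounded away from zero. Let $\beta:=\lambda-\kappa-\bar f_g>0$. Since $\phi\ge f_g$,

$$\frac d{dt}(x_g+\lambda r_g)=\nu-f_g(x_g)\ge\beta\alpha-\delta.\tag{17}$$

*Step 3: a trapping set.* In this step, $K$ and $\gamma$ denote positive constants independent of $\delta$.

Let $\zeta:=\lambda r_g-\phi$ and $\tilde r:=r-R(Y)$. Where $x_g\ge x_g^*$ we have $\dot x_g=\zeta$, and elsewhere $\dot\phi=0$. Hence $\dot\phi=b(t)\zeta$ with $-w\le b(t)\le K$. Moreover, $\dot\zeta=-\zeta+(\nu-\phi)-\dot\phi$ and $|\nu-\phi|\le\delta+\lambda\alpha$. It follows that

$$\frac d{dt}|\zeta|\le-(1-w)|\zeta|+K(\delta+\alpha),\qquad\frac d{dt}\|\tilde r\|\le-\|\tilde r\|+K(|\zeta|+\delta+\alpha).\tag{18}$$

For the other densities, we use a geometrically weighted sum, as in [3], [7]. For $e\ne g$, let $\xi_e<\hat x_e$ solve $f_e(\xi_e)=Y_e$, so that $|\dot\xi_e|\le K|\zeta|$. Choose positive node weights with $a_{\operatorname{hd}(e)}\le a_{\operatorname{tl}(e)}/2$ for every link, and set

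$$E:=\sum_{e\ne g}a_{\operatorname{tl}(e)}(x_e-\xi_e)^+,\qquad P_e:=(f_e(x_e)-Y_e)^+.$$

Note that $P_g=0$. If $\alpha<1$, then $x_e<\bar x_e$ for all $e\ne g$. In that case $P_e\ge\gamma(x_e-\xi_e)^+$ and

$$\frac d{dt}(x_e-\xi_e)^+\le R_e(Y)\sum_{j\in\mathcal E^-_{\operatorname{tl}(e)}}P_j-P_e+K(\|\tilde r\|+|\zeta|).$$

Summing with the weights gives $\dot E\le-\gamma E/2+K(\|\tilde r\|+|\zeta|)$.

This inequality and (18) form a triangular system. Hence a combination $W=E+k_1\|\tilde r\|+k_2|\zeta|$, with $k_1,k_2>0$ independent of $\delta$, satisfies

$$\dot W\le-\gamma W+K(\delta+\alpha)\tag{19}$$

whenever $\alpha<1$, after adjusting $\gamma$ and $K$.

Choose $W_0>0$ so small that $W\le2W_0$ implies $\alpha=0$. The function $W$ is bounded on $\{\alpha<1\}$, say by $\bar W>2W_0$, and $\dot W$ is bounded everywhere. After replacing $W$ by $\min\{W,\bar W+1\}$ and enlarging $K$, (19) holds also when $\alpha=1$.

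Take $\delta<\min\{1,\beta\}\,\gamma W_0/(2K)$. By (19), $\Omega:=\{W\le W_0\}$ is positively invariant. If a solution never enters $\Omega$, integrating (19) gives

$$\int_0^t\alpha\,ds\ge\frac{\gamma W_0}{2K}\,t-\frac{\bar W+1}K .$$

Then $x_g\to\infty$ by (17).

*Step 4: the gate does not diverge.* Suppose that $x_g\to\infty$. Then $Y\to y^-$, the outflow of $g$ tends to $y_g^-$, and $r_e\to R_e(y^-)$ at all nodes other than $o$.

Put $\delta':=\delta/(\lambda-\bar f_g)$. For the other exits of $o$, we have $\lambda\sigma_e\le(1+\delta')Y_e$. Take $\delta$ so small that $(1+\delta')y_e^-<f_e(\hat x_e)$ for all $e\ne g$. We show, from upstream to downstream, that each $e\ne g$ satisfies

$$x_e<\hat x_e\ \text{ for all large } t,\qquad\limsup f_e(x_e)\le(1+\delta')y_e^-.\tag{20}$$

Given (20) upstream of $e$, the inflow of $e$ has upper limit at most $(1+\delta')y_e^-$. Case (b) of Lemma 2 then gives (20).

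In case (a), eventually $\alpha=1$. All ratios converge, and the total inflow of the other exits of $o$ tends to $\kappa$. The links upstream of $e$, apart from $g$, are in free flow. By Lemma 2, applied successively, their outflows converge to the limits of their inflows. The inflow of $e$ therefore converges to at most $\pi_e\underline f_g+\kappa$. By (16), this contradicts case (a).

Thus eventually $\alpha=0$ and $\psi=1$. The derivative in (17) then equals $-\delta$, which contradicts $x_g\to\infty$. Every solution therefore enters $\Omega$.

*Step 5: convergence.* In $\Omega$, we have $\nu=\nu_0(x_g):=\phi-\delta\psi$, so the pair $(x_g,r_g)$ evolves autonomously. The difference $f_g-\nu_0$ has the sign of $x_g-x_g^*$ and equals $\delta$ for large $x_g$. Hence

$$H:=\tfrac12\big(\lambda r_g-f_g(x_g)\big)^2+\int_{x_g^*}^{x_g}\big(f_g(z)-\nu_0(z)\big)\,dz$$

is positive definite about $(x_g^*,r_g^*)$ and has compact sublevel sets. By (15), $\dot H\le-(1-w)\dot x_g^2$.

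LaSalle's invariance principle gives $x_g\to x_g^*$. Therefore $\sigma\to r^*$, and Lemma 3 gives convergence. Finally, $\Omega$ is a neighborhood of the equilibrium, and a small value of $H$ keeps $\sigma$ close to $r^*$. Lemma 3 then gives stability. ∎

**Corollary 2.** Let all links have the same outflow function, satisfying Assumption 1, with a gradual drop, capacity $C$, and discharge rate $c$. Suppose that every node other than $d$ has two link-disjoint paths to $d$. Let $k$ be the largest number of link-disjoint paths from $o$ to $d$. Then

$$\lambda_{\rm rec}=\begin{cases}(k-1)C+c,&\text{if the origin has exactly }k\text{ exits},\\ kC,&\text{otherwise.}\end{cases}$$

The threshold of every credible signal is $kc$.

*Proof.* In the first case, the two ends of (14) agree. In the second, fix $k$ link-disjoint paths and an exit $g$ of $o$ that they do not use. Then $g$ is a gate and $\operatorname{mc}(\bar f^{\,g})=kC>C$. Theorem 3 and (14) give $\lambda_{\rm rec}=kC$. The last claim is Theorem 1. ∎

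On parallel networks, the optimal threshold is attained by signals of the form used in the case study of [1].

**Proposition 1.** Consider a parallel network that satisfies Assumption 1 and has gradual drops, and let $\lambda<\lambda_{\rm rec}$. There are affine signals $u_j=a_jx_j+b_j\ge0$, with $a_j\ge0$, that make a free-flow equilibrium globally asymptotically stable.

*Proof.* Let $g$ be a link of least drop. By Corollary 1, there is a feasible $y^*$ with $y_g^*<\underline f_g$. Choose $a>0$ such that

$$\lambda\,\frac{y_j^*}{y_g^*}\exp\big(-a\eta(\bar x_j-x_j^*)\big)<\underline f_j\qquad\text{for all }j\ne g.\tag{21}$$

With $b$ large enough to ensure nonnegativity, set

$$u_g=b-\eta^{-1}\log y_g^*,\qquad u_j=b-\eta^{-1}\log y_j^*+a(x_j-x_j^*)\quad(j\ne g).\tag{22}$$

The variables with $j\ne g$ form an autonomous system. The function

$$\Phi:=\sum_{j\ne g}\int_0^{x_j}f_j(z)\,dz+\frac\lambda{a\eta}\log\sum_i\exp(-\eta u_i)$$

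has compact sublevel sets and satisfies $\partial\Phi/\partial x_j=f_j-\lambda\sigma_j$. By (15), $\Phi+\frac12\sum_{j\ne g}\dot x_j^2$ is nonincreasing, and it is constant only along equilibria. By LaSalle's invariance principle, solutions approach the set of equilibria, whose densities are the critical points of $\Phi$.

By (21), $\lambda\sigma_j<f_j(x_j)$ whenever $x_j\ge\bar x_j$. All critical points therefore lie in the free-flow region, where $\Phi$ is strictly convex. Hence $(x_j^*)_{j\ne g}$ is the only critical point, and it is a strict minimum. The subsystem is globally asymptotically stable.

The inflow of $g$ tends to $y_g^*<\underline f_g$, so $g$ returns to free flow by Lemma 2. Lemma 3 completes the proof. ∎

## IV. Illustrative Example

### A. Information design on parallel paths

Take the five paths of [1, Sec. IV], for which

$$\bar x=(0.15,\,0.15,\,0.175,\,0.2,\,0.2),\qquad\bar f=(0.3,\,0.3,\,0.525,\,0.5,\,0.8).$$

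We add a capacity drop by using (2) with $\underline f=0.8\bar f$ and $w=0.5$. Feasible flows exist for $\lambda<2.425$. The threshold of every credible signal is $1.94$, while $\lambda_{\rm rec}=2.365$.

Let $\lambda=2.2$ and $\eta=20$. With true travel times, a sufficiently large jam on all paths grows linearly by Theorem 1. For the designed signal, take $g=1$ and

$$y^*=(0.2,\,0.28,\,0.5,\,0.47,\,0.75).$$

For every $j\ne1$, we have $\bar x_j-x_j^*\ge1/120$ and $\lambda y_j^*/(y_1^*\underline f_j)<13.1$. Since $\exp(320/120)>14$, condition (21) holds with $a=16$. The signal (22) therefore restores free flow from every state. It reports a constant on path 1, however long the queue there becomes.

### B. Thresholds for links in series

Let five parallel links lead from $o$ to a junction, and let four lead from the junction to $d$. All links have the same outflow function (2), with capacity $1$, discharge rate $0.8$, and $w<1$.

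| Signals | Threshold | Reason |
|---|---|---|
| Credible | $3.2$ | Theorem 1 |
| Building no queue upstream of the jam | $3.8$ | Theorem 2 |
| Unrestricted, attained without memory | $4$ | Theorem 3, Corollary 2 |

For the second row, (14) gives $\lambda_{\rm cl}\ge3.8$. Conversely, whichever of the four downstream links comes last in a clearing order, (8) forces $\lambda<3+0.8$. For $3.8<\lambda<4$, a large downstream jam can be cleared only by building a queue on the entry links.

## V. Conclusion

This paper examined recovery from congestion by route information in acyclic networks with one origin-destination pair, unlimited storage, and a capacity drop. All credible signals have the min-cut of the discharge rates as their threshold. Designed signals come within one link's drop of the min-cut capacity on every such network, and a suitable gate can close the remaining gap. Whenever the demand exceeds the first threshold, recovery from all states requires that some arbitrarily large delays be understated relative to the alternatives.

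The exact value of $\lambda_{\rm rec}$ within the window (14) remains open for arbitrary networks, as does the behavior at the thresholds themselves. The designs do not optimize recovery time or queue length. Finite storage with spillback, and drivers who learn to discount the signal, are natural next steps.
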